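# Near-Exact Error Probabilities and Least Favourable Laws for Finite Moving Average Change Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite moving average (FMA) stopping time is used to detect a change within $m$ samples. Its two error probabilities are usually bounded from the distribution of a single window, and both bounds can be loose by arbitrarily large factors. For independent samples with arbitrary pre- and post-change laws, we evaluate both probabilities by a recursion on one-dimensional distribution functions. The false alarm formula is exact for horizons of at most $m+1$ windows. For longer horizons, and for missed detections after start-up, the upper and lower bounds differ by a factor of at most $(1-G)^{-2}$, where $G$ is the probability of a false alarm in $m+1$ windows. We then ask which law gives the most false alarms when the single-window level $p$ is fixed. Over $m+1$ windows it is exactly the negative exponential law, provided $m\le3$ or $p\le0.77\cdot4^{-m}/m!$. As $p\to0$, the same law is least favourable up to a factor tending to one, uniformly in $m$ and in all horizons longer than $m$.

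## I. Introduction

An integrity monitor, such as the one in a satellite navigation receiver, must announce a fault before a fixed time to alert expires. It must also keep the probability of a false alarm during a reference period below a given level. The monitor may be used only when both requirements can be certified, so any slack in the error bounds reduces its availability.

The FMA stopping time is a standard choice for this task. It raises an alarm when the sum of the last $m$ log-likelihood ratios (LLRs) reaches a threshold. Egea-Roca, Seco-Granados, López-Salcedo and Poor [1, Theorem 1] bounded its two error probabilities for an arbitrary change. Their false alarm bound treats overlapping windows as independent. Their missed detection bound credits only the window that covers the whole change. This paper accounts for the overlap in both.

### A. Related Literature

The FMA rule was derived for a Gaussian mean change in [2] and extended to arbitrary change profiles in [3]. A modified rule and a conditional false alarm criterion are studied in [4]. The analytic bounds in these works use single-window probabilities, and finer values are obtained by multivariate integration or simulation. Optimal rules for a related average criterion are found in [5].

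The false alarm probability is also the tail of a scan statistic. Janson [6] and Glaz and Naus [7] gave tight product bounds, whose inputs are joint probabilities of many overlapping windows. Exact formulas for such inputs are known for Bernoulli and Poisson data [8], and there are recursions for integer data [9]. Gaussian approximations are developed in [10]. For regular exponential families and thresholds proportional to $m$, Fang and Siegmund [11] give an asymptotic formula with a convergence rate. Its constant comes from Spitzer's random walk theory.

### B. Contributions

First, Theorem 1 replaces both bounds of [1] by two-sided bounds that need no regularity of the laws. The product step follows [6], [7]. The new step is to compute its inputs, and their analogue under a change, exactly from Spitzer's combinatorial identity [12].

Second, we study the best bound that depends only on the single-window level $p$. Theorem 2 determines it exactly over $m+1$ windows when $m\le3$ or $p$ is below an explicit level. Theorem 3 determines it to first order as $p\to0$, uniformly in $m$, for horizons longer than $m$. We have not found these extremal results in earlier work.

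Section II sets up the problem. Sections III and IV state the results, Section V gives numerical values, and Section VI concludes. The theorems are proved in the appendices.

## II. Background on Sequential Change Detection

The observations $x_1,x_2,\dots$ are independent. Under $\mathbb P_\infty$ they all have density $f_0$. Under $\mathbb P_v$, the samples $x_v,\dots,x_{v+m-1}$ have density $f_1$ instead. Let $y_n$ be a fixed real-valued function of $x_n$, called the *score*. It may be the LLR or a mistuned version of it. The FMA stopping time is
$$T=\inf\{n\ge m:S_n\ge h\},\qquad S_n=y_{n-m+1}+\dots+y_n .$$
Its error probabilities are
$$\mathbb P_{\rm fa}=\sup_{l}\mathbb P_\infty(l\le T<l+m_\alpha),\qquad \mathbb P_{\rm md}=\sup_{v>m}\mathbb P_v(T\ge v+m\mid T\ge v).$$
As in [1, Appendix A], the change is assumed to occur after start-up, that is, $v>m$. Put
$$p=\mathbb P_\infty(S_m\ge h),\qquad \beta=\mathbb P_1(S_m<h),$$
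and assume $p<1$. Theorem 1 of [1] states that
$$\mathbb P_{\rm fa}\le1-(1-p)^{m_\alpha},\qquad \mathbb P_{\rm md}\le\beta. \tag{1}$$
If $v=1$ were admitted, the second bound would be a trivial equality, since only one window is then tested in time.

Define
$$G_j=\mathbb P_\infty\Big(\max_{0\le k\le j}S_{m+k}\ge h\Big),\qquad G=G_m,\qquad q=G_m-G_{m-1}.$$
By stationarity, the sequence $G_0,\ G_1-G_0,\ G_2-G_1,\dots$ is nonincreasing. Hence $\mathbb P_{\rm fa}=G_{m_\alpha-1}$ and $q\le(G-p)/m$. For $m_\alpha>m$ it follows that
$$G\le\mathbb P_{\rm fa}\le p+(m_\alpha-1)\frac{G-p}{m}. \tag{2}$$

## III. Statistical Performance of the FMA Stopping Time

Let $F_{i,k}(x)$ be the probability that a sum of $k$ independent scores drawn under $f_i$ is less than $x$. We write $*$ for the convolution of distribution functions. Let $F_{i,0}=H_{i,0}$ be the distribution function of the constant $0$, and define
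$$H_{i,n}=\frac1n\sum_{k=1}^n(F_{0,k}F_{i,k})*H_{i,n-k},\qquad i=0,1. \tag{3}$$
The product $F_{0,k}F_{i,k}$ is pointwise. Reaching $n=m$ takes $O(m^2)$ one-dimensional convolutions.

**Theorem 1.** For any $f_0$, $f_1$, score, window length and threshold with $p<1$, the following hold.

(a) For $0\le j\le m$,
$$G_j=1-(H_{0,j}*F_{0,m-j})(h). \tag{4}$$
This gives $G$ and $q$ exactly, and also $\mathbb P_{\rm fa}$ when $m_\alpha\le m+1$.

(b) Let $m_\alpha>m$ and $\alpha(x)=1-(1-G)(1-x)_+^{m_\alpha-m-1}$. Then
$$\alpha(q)\le\mathbb P_{\rm fa}\le\alpha\Big(\frac{q}{(1-G)^2}\Big)\le\frac{\alpha(q)}{(1-G)^2}. \tag{5}$$

(c) The missed detection probability satisfies
$$\frac{H_{1,m}(h)}{1-p}\le\mathbb P_{\rm md}\le\frac{H_{1,m}(h)}{1-G}. \tag{6}$$

*Proof:* See Appendix A. ∎

The upper bounds therefore lose very little when they are used to certify a monitor.

**Corollary 1.** Let $m_\alpha>m$, and let $\tilde\alpha,\tilde\beta\in(0,1)$ be the required error levels. Suppose a threshold has true errors $\mathbb P_{\rm fa}\le\tilde\alpha(1-\tilde\alpha)^2$ and $\mathbb P_{\rm md}\le\tilde\beta(1-\tilde\alpha)$. Then the upper bounds in (5) and (6) are at most $\tilde\alpha$ and $\tilde\beta$.

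*Proof:* By (2), $G\le\tilde\alpha$. The upper bounds exceed the true values by factors of at most $(1-G)^{-2}$ and $(1-G)^{-1}$. ∎

All three signal integrity metrics in [1] have Gaussian observations and a score of degree at most two. Completing the square shows that each $F_{i,k}$ is a normal law or an affine image of a possibly noncentral $\chi^2_k$ law. Thus (3) applies to them without an Edgeworth approximation.

Both bounds in (1) can be loose by arbitrarily large factors. For the first, this follows from Theorem 3 below. For the second, Appendix B gives LLR models in which $\mathbb P_{\rm md}/\beta\to0$.

## IV. Least Favourable Laws

The bounds (1) use only $p$ and $\beta$. With this information alone, the second cannot be improved: it is an equality for Bernoulli data when a single success triggers the alarm. We now ask for the best possible form of the first.

Let $\pi_j(x)=e^{-x}x^j/j!$, and let $\Gamma_k(x)=\sum_{j\ge k}\pi_j(x)$ be the Gamma distribution function of shape $k$. Define $t$ by $\Gamma_m(t)=p$. In the *exponential model*, $-y_n$ is standard exponential under $f_0$ and $h=-t$. Up to an affine change of the score, this is the LLR test for an increase in the rate of exponential observations. Its quantities are marked with a star. Appendix B shows that
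$$G^\star=\int_0^t\omega_m(x)\pi_{m-1}(x)\,dx,\qquad \omega_m(x)=\frac1m\sum_{j=1}^m j(j+1)\pi_{m-j}(x). \tag{7}$$

**Theorem 2.** Let $m\ge2$ and $0<p<1$, and suppose that $m\le3$ or $t\le1/4$. Then every score law and threshold with single-window level $p$ satisfy
$$G\le G^\star. \tag{8}$$
Thus $G^\star$ is the exact maximum of $\mathbb P_{\rm fa}$ when $m_\alpha=m+1$. If $t\le1/4$, then for every $m_\alpha>m$,
$$\mathbb P_{\rm fa}\le\frac{1+t^2/m^3}{(1-G^\star)^2}\,\mathbb P^\star_{\rm fa}. \tag{9}$$

*Proof:* See Appendix C. ∎

Since $\Gamma_m\ge\pi_m$, the condition $t\le1/4$ holds whenever $p\le0.77\cdot4^{-m}/m!$. The next result covers all window lengths at once. Put
$$I(x)=x-1-\ln x,\qquad L=\ln(1/p).$$
Define $\lambda>1$, $\rho\in(0,1)$ and $\theta$ by
$$I(\lambda)=L,\qquad I(\rho)=\lambda/m,\qquad\theta=(1-\rho)^2 .$$
Then $\lambda\le L+1+\ln(2L+2)$ and $\theta\le\min(1,2\lambda/m)$.

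**Theorem 3.** Let $0<p\le10^{-2}$, $m\ge1$ and $m_\alpha>m$. Every score law and threshold with single-window level $p$ satisfy
$$G\le p(1+m\theta),\qquad\mathbb P_{\rm fa}\le p\,[1+(m_\alpha-1)\theta]. \tag{10}$$
Moreover, $\mathbb P_{\rm fa}\le C(p)\,\mathbb P^\star_{\rm fa}$, where
$$C(p)=\frac{\lambda}{\big(L-1-\frac12\ln(2L+2)\big)(1-p-2\lambda p)^2}=1+O\Big(\frac{\ln L}{L}\Big). \tag{11}$$

*Proof:* See Appendix D. ∎

In particular $G\le p(1+2\lambda)$. So the relative error in Theorem 1 is $O(p\ln(1/p))$, uniformly in the laws, $m$ and $m_\alpha$.

Suppose that $m\to\infty$, $L/m\to D\in(0,\infty)$, $m_\alpha>m$ and $m_\alpha p\to0$. By (10) and the lower bounds in Appendices B and D, the largest possible $\mathbb P_{\rm fa}$ is asymptotic to $m_\alpha p(1-\rho_D)^2$, where $\rho_D<1$ solves $I(\rho_D)=D$. At $D=1$ the factor $(1-\rho_D)^2$ is about $0.71$. The corresponding factor for Gaussian scores, from [11, Example 2.1], is about $0.64$. The Gaussian law is therefore not the worst case in this regime.

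## V. Numerical Results

As a check of Theorem 1, take $m=2$, $h=0$ and a symmetric continuous score. Then (3) gives
$$H_{0,2}(0)=\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac16=\tfrac5{24}.$$
This is the probability that four continuous i.i.d. variables alternate in a prescribed direction, as it should be. The bound (1) guarantees only $1/8$.

Next take $p=10^{-4}$, so that $\lambda\approx12.76$. By Theorems 1 and 3, the upper bounds (5) and (6) are within $0.6\%$ of the true values, for every law and every $m$.

The table compares false alarm rates per window, in units of $p$. The last row is $\theta_0=(1-t/(m+1))^2$, a lower bound for the exponential model.

| $m$ | 6 | 60 | 300 | 6000 |
|---|---|---|---|---|
| Bound (1) | 1 | 1 | 1 | 1 |
| $\theta$, valid for every law | 0.910 | 0.269 | 0.0697 | 0.00407 |
| $\theta_0$ | 0.806 | 0.177 | 0.0413 | 0.00225 |

The gain over (1) is small for short windows and grows with the sampling rate. For $m=6$, Theorem 2 applies when $p\le2.7\cdot10^{-7}$.

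## VI. Conclusions

For independent samples, both error probabilities of the FMA rule can be computed from one-dimensional distributions, up to a factor controlled by the false alarm probability itself. When only $p$ is known, the negative exponential law is least favourable. This is exact over $m+1$ windows in the range of Theorem 2, and it holds to first order as $p\to0$ for all $m$ and $m_\alpha>m$. We have not been able to decide whether (8) holds for all $m$ and $p$. No optimality of the FMA rule among stopping times is claimed.

## Appendix A. Proof of Theorem 1

We use two classical facts.

* *Spitzer's identity* [12]. Let $d_1,\dots,d_n$ be real and let $\sigma$ be a uniform random permutation. Then $\max_{0\le k\le n}\sum_{i\le k}d_{\sigma(i)}$ has the same law as $\sum_c(\sum_{i\in c}d_i)_+$, where $c$ runs over the cycles of $\sigma$.
* *Association* [13]. Two decreasing events of independent real variables are nonnegatively correlated.

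### A. Exact formulas

For $k\le j\le m$ we have $S_{m+k}=S_m+\sum_{i\le k}(y_{m+i}-y_i)$. The pairs $(y_i,y_{m+i})$, $i\le j$, are i.i.d., and permuting them leaves $S_m$ unchanged. Spitzer's identity, applied conditionally on the scores, gives
$$\max_{0\le k\le j}S_{m+k}\overset{d}{=}\sum_{i=j+1}^my_i+\sum_c\max\Big(\sum_{i\in c}y_i,\ \sum_{i\in c}y_{m+i}\Big). \tag{12}$$
Here $c$ runs over the cycles of an independent uniform permutation of $\{1,\dots,j\}$.

The cycle containing $1$ has a uniformly distributed length $k$, and the other cycles form a uniform permutation of the remaining elements. The maximum attached to that cycle has distribution function $F_{0,k}^2$. Thus the sum over cycles has distribution function $H_{0,j}$, which proves (4).

The pairs remain i.i.d. if their second entries are drawn under $f_1$. The same argument then gives, for $v>m$,
$$\mathbb P_v(S_n<h\text{ for }v-1\le n\le v+m-1)=H_{1,m}(h). \tag{13}$$

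### B. Probability of false alarm

Index windows by $k\ge0$, with window $k$ having sum $S_{m+k}$. Let $B(a,b)$ be the event that none of the windows $k\ge0$ with $a\le k\le b$ reaches $h$. For $j>m$, put
$$E_j=B(j-m,j-1)\cap\{S_{m+j}\ge h\}.$$
This event has probability $q$.

Condition on the scores in window $j$. The event $B(0,j-m-1)$ does not depend on them. Both it and $E_j$ are decreasing in the other scores. Association gives
$$G_j-G_{j-1}\ge q\,\mathbb P_\infty(B(0,j-m-1))\ge q(1-G_{j-1}).$$

In the other direction, $B(0,j-2m)$ is independent of $E_j$, so $G_j-G_{j-1}\le q\,\mathbb P_\infty(B(0,j-2m))$. At most $2m-1$ further windows precede window $j$. Association therefore gives
$$1-G_{j-1}\ge\mathbb P_\infty(B(0,j-2m))(1-G)^2 .$$

Hence the conditional alarm probability $(G_j-G_{j-1})/(1-G_{j-1})$ lies between $q$ and $q/(1-G)^2$. Multiplying the survival probabilities gives the first two inequalities in (5). The third holds because $\alpha$ is concave on $[0,\infty)$ and $\alpha(0)\ge0$.

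### C. Probability of missed detection

The event $\{T\ge v-m\}$ is independent of the event in (13). Thus
$$\mathbb P_v(T\ge v+m)\le\mathbb P_\infty(T\ge v-m)\,H_{1,m}(h).$$
By association, $\mathbb P_v(T\ge v)\ge\mathbb P_\infty(T\ge v-m)(1-G)$. Dividing gives the upper bound in (6). At $v=m+1$ the conditional probability equals $H_{1,m}(h)/(1-p)$, which gives the lower bound. ∎

## Appendix B. The Exponential Model

### A. A representation of $G$

Replace $y_i$ by $y_i+\varepsilon\xi_i$, with $\xi_i$ independent and uniform on $[0,1]$. This can only increase $G$, and the new single-window level decreases to $p$ as $\varepsilon\downarrow0$. The bounds on $G$ in (8) and (10) are continuous in $p$. In proving them we may therefore assume that the score has a density. The proofs remain valid slightly beyond the stated ranges of $p$, as this reduction requires.

For a nonempty $c\subset\{1,\dots,m\}$, let $U_c=F_{0,|c|}(\sum_{i\in c}y_i)$. This variable is uniform on $[0,1]$. The maximum of two independent sums of $k$ scores has law $2F_{0,k}\,dF_{0,k}$. So (12) gives
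$$G=\mathbb E[\chi\,w(U)],\qquad \chi=\mathbf 1\{S_m\ge h\},\qquad w(U)=\mathbb E_\sigma\prod_{c\text{ cycle of }\sigma}2U_c . \tag{14}$$
The function $w=w_m$ is affine and nondecreasing in each variable on the unit cube. Its maximum there is $\mathbb E_\sigma2^{\#\text{cycles}}=m+1$. A given set $c$ of size $k$ is a cycle with probability $1/(k\binom mk)$. Therefore
$$\frac{\partial w}{\partial U_c}=\frac{2\,w_{m-k}}{k\binom mk}\in\Big[0,\ \frac{2(m-k+1)}{k\binom mk}\Big], \tag{15}$$
where $w_{m-k}$ involves only sets disjoint from $c$, and $w_0=1$.

**Lemma 1.** Let $b_1,\dots,b_m\ge0$, $b_c=\sum_{i\in c}b_i$, $b=\sum_i b_i$ and $V_c=1-\Gamma_{|c|}(b_c)$. Then $w(V)=\omega_m(b)$.

*Proof:* We use the Cayley–Hurwitz forest identity [14]. For a set $c$ of size $k$, summing over its partitions $\mathcal P$ into $j$ blocks,
$$\sum_{\mathcal P}\prod_{a\in\mathcal P}b_a^{|a|-1}=\binom{k-1}{j-1}b_c^{k-j}.$$
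Since $V_c=\sum_{j=1}^k\pi_{k-j}(b_c)$, this yields
$$(k-1)!\,V_c=e^{-b_c}\sum_{\mathcal P}(|\mathcal P|-1)!\prod_{a\in\mathcal P}b_a^{|a|-1},$$
where the sum is now over all partitions of $c$. Substitute this into $m!\,w(V)$. A partition of $\{1,\dots,m\}$ into $j$ blocks receives the sum of $2^{\#\text{cycles}}$ over the permutations of its blocks, which is $(j+1)!$. Applying the identity again,
$$m!\,w(V)=e^{-b}\sum_{j=1}^m(j+1)!\binom{m-1}{j-1}b^{m-j}=m!\,\omega_m(b).\qquad∎$$

In the exponential model $U=V$ with $b_i=-y_i$, so (7) follows from (14).

Let $N_x$ be Poisson with mean $x$. Then $m\,\omega_m(x)=\mathbb E[(m-N_x)_+((m-N_x)_++1)]$. Hence
$$(m+1)e^{-x}\le\omega_m(x)\le1+\frac{(m-x)^2}m,\qquad-\omega_m'(x)=\frac2m\mathbb E(m-N_x)_+\ge2\Big(1-\frac xm\Big). \tag{16}$$
Integrating the upper bound on $\omega_m$ gives
$$G^\star\le2p+(m-1-t)\pi_m(t). \tag{17}$$

### B. A lower bound on the alarm rate

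**Lemma 2.** If $t<m+1$ and $\theta_0=(1-t/(m+1))^2$, then
$$q^\star\ge\pi_m(t)-\pi_{m+1}(t)\ge p\theta_0,\qquad G^\star\ge p(1+m\theta_0).$$

*Proof:* Let $B_k$ and $A_k$ be the partial sums of two independent sequences of standard exponentials. By time reversal,
$$q^\star=\mathbb P(B_m\le t,\ A_k>B_k+t-B_m\text{ for }k=1,\dots,m).$$
Given $B_m=x\le t$, the Poisson process $(A_k)$ must have no point in $[0,t-x]$. This has probability $e^{x-t}$, and the process then restarts.

Suppose the restarted process has $j$ points in $[0,x]$. Their interleaving with $B_1,\dots,B_{m-1}$ is uniform. By the ballot theorem, they never outnumber the $B$-points with probability $(1-j/m)_+$. Therefore
$$\mathbb P(A_k>B_k\text{ for all }k\le m\mid B_m=x)=\mathbb E(1-N_x/m)_+\ge1-x/m. \tag{18}$$
Integrating against $e^{x-t}\pi_{m-1}(x)\,dx$ gives $q^\star\ge\pi_m(t)(1-t/(m+1))$, which equals $\pi_m(t)-\pi_{m+1}(t)$. A geometric series gives $p\le\pi_m(t)/(1-t/(m+1))$. Finally, $G^\star\ge p+mq^\star$. ∎

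We will also use the following comparison. For $m_\alpha>m$ and $C\ge1$,
$$G\le CG^\star\ \text{ and }\ \frac q{(1-G)^2}\le Cq^\star\quad\Longrightarrow\quad\mathbb P_{\rm fa}\le C\,\mathbb P_{\rm fa}^\star. \tag{19}$$
This follows from (5), because $s\mapsto1-(1-sG^\star)_+(1-sq^\star)_+^{m_\alpha-m-1}$ is concave on $[0,\infty)$ and vanishes at $0$.

### C. Looseness of the bound $\beta$

Let the exponential rate change from $1$ to $\kappa$, with $p=10^{-2}$. As $\kappa\to\infty$, the post-change window sum, conditioned to exceed $t$, concentrates at $t$. By (13) and (18),
$$H_{1,m}(h)/\beta\to\mathbb E(1-N_t/m)_+ .$$
This limit is $O(m^{-1/2})$, because $t=m-O(\sqrt m)$. By (10), $G\le1/4$. Hence (6) shows that $\mathbb P_{\rm md}/\beta$ can be arbitrarily small.

## Appendix C. Proof of Theorem 2

Put $b_i=-\ln U_{\{i\}}$. These are independent standard exponentials. Define $b_c$, $b$ and $V_c$ as in Lemma 1, and let $\chi^\star=\mathbf 1\{b\le t\}$. Then $\mathbb E\chi^\star=\mathbb E\chi=p$ and $G^\star=\mathbb E[\chi^\star\omega_m(b)]$. The plan is to replace $U_c$ by $V_c$ one set at a time, and to pay for the replacements with the difference between $\chi$ and $\chi^\star$.

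### A. Replacing one set at a time

For $|c|=k\ge2$, let $\psi_k(x)=\Gamma_k(\min(x_+,t))$ and put
$$\hat U_c=\max(U_c,1-\Gamma_k(t)),\qquad\hat V_c=1-\psi_k(b_c),\qquad z_c=1-\psi_k(b_c+t-b).$$
For singletons put $\hat U_c=\hat V_c=U_c$.

The variables $\hat U_c$ and $\hat V_c$ have the same law and depend only on the scores in $c$. The variable $z_c$ depends only on the scores outside $c$. Also, $\hat V_c-z_c$ is nonnegative on $\{b\le t\}$ and nonpositive elsewhere. So for any bounded $X\ge0$ that depends only on the scores outside $c$,
$$\mathbb E[\chi X(\hat U_c-z_c)]\le\mathbb E[X(\hat U_c-z_c)_+]=\mathbb E[X(\hat V_c-z_c)_+]=\mathbb E[\chi^\star X(\hat V_c-z_c)].$$
Equivalently,
$$\mathbb E[\chi X(\hat U_c-\hat V_c)]\le\mathbb E[(\chi^\star-\chi)X(\hat V_c-z_c)]. \tag{20}$$

Changing one variable at a time, write $w(\hat U)-w(\hat V)=\sum_{|c|\ge2}X_c(\hat U_c-\hat V_c)$. Each $X_c$ is a partial derivative of the form (15), so (20) applies to it. We have $w(U)\le w(\hat U)$, and $w(\hat V)=\omega_m(b)$ on $\{b\le t\}$. Using $\mathbb E\chi=\mathbb E\chi^\star$, we obtain
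$$G-G^\star\le\mathbb E\big[(\chi-\chi^\star)(\Omega-\omega_m(t))\big],\qquad\Omega=w(\hat V)+\sum_{|c|\ge2}X_c(z_c-\hat V_c). \tag{21}$$

### B. The case $m\le3$

Here each $X_c$ involves only singletons. For $m=2$ we get $\Omega=2e^{-b}+1-p$. For $m=3$,
$$\Omega=\tfrac43e^{-b}+\tfrac23\sum_{i=1}^3e^{-b_i}\big(1-\Gamma_2((t-b_i)_+)\big)+\tfrac23(1-p).$$
The $i$th summand is $e^{-t}(1+t-b_i)$ for $b_i\le t$ and $e^{-b_i}$ for $b_i>t$.

In both cases $\Omega$ decreases in each $b_i$ and equals $\omega_m(t)$ when $b=t$. Thus $\Omega-\omega_m(t)$ has the sign of $t-b$, and the integrand in (21) is nonpositive.

### C. The case $t\le1/4$

The estimates below hold for $t\le0.26$. Let $d=|b-t|$ and $\Delta=\sum_{|c|\ge2}X_c|z_c-\hat V_c|$. By (15),
$$\Delta\le\sum_{k\ge2}\frac{2m}k\operatorname*{avg}_{|c|=k}|\psi_k(b_c+t-b)-\psi_k(b_c)|. \tag{22}$$
On $[0,t]$ we have $\psi_k'(x)\le xt^{k-2}/(k-1)!$, and $\psi_k$ is constant on either side of this interval. Put
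$$A=\sum_{k\ge2}\frac{t^{k-2}}{(k-1)!}=\frac{e^t-1}t.$$
We show that each of the regions $\{b\le t\}$ and $\{b>t\}$ contributes a nonpositive amount to (21).

*The region $b\le t$.* The average of $b_c$ over sets of size $k$ is $kb/m$. So (22) gives $\Delta\le2A(td+md^2/4)$.

The direction $(b_i/b)_i$ is independent of $b$. For a fixed direction, $1-\chi$ is nondecreasing in $b$, while $d$ is decreasing. Chebyshev's integral inequality for the measure $(t-x)\pi_{m-1}(x)\,dx$ on $[0,t]$ gives
$$\mathbb E[\chi^\star(1-\chi)d^2]\le\frac{\mathbb E[\chi^\star d^2]}{\mathbb E[\chi^\star d]}\,\mathbb E[\chi^\star(1-\chi)d].$$
Integrating the derivative of $(t-x)^2x^me^{-x}$ over $[0,t]$ shows that $\mathbb E[\chi^\star d^2(m+2-b)]=2t\,\mathbb E[\chi^\star d]$. The ratio above is therefore at most $2t/m$, and
$$\mathbb E[\chi^\star(1-\chi)\Delta]\le3(e^t-1)\,\mathbb E[\chi^\star(1-\chi)d].$$
On the other hand, (16) gives $w(\hat V)-\omega_m(t)\ge2(1-t)d$. Since $3(e^t-1)<2(1-t)$, the contribution of this region is nonpositive.

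*The region $b>t$.* We show that $\Delta\le\omega_m(t)-w(\hat V)$ pointwise. Put
$$s=\sum_i\min(b_i,t),\qquad b_i^\circ=\frac ts\min(b_i,t),\qquad \epsilon_i=\min(b_i-b_i^\circ,t),\qquad\epsilon=\sum_i\epsilon_i .$$
Then $t\le s\le b$ and $\sum_i b_i^\circ=t$. Also $\epsilon\ge\min(d,t)$ and $\epsilon\ge s-t$.

The difference in (22) is at most $\min(b_c,t)\min(d,t/2)\,t^{k-2}/(k-1)!$, and the average of $\min(b_c,t)$ is at most $ks/m$. Hence
$$\Delta\le2As\min(d,t/2)\le3(e^t-1)\epsilon. \tag{23}$$
For the last step, use $s\le3t/2$ and $d\le\epsilon$ when $d\le t/2$. Otherwise use $s\le t+\epsilon\le3\epsilon$.

Let $V^\circ$ be the array $V$ evaluated at $b^\circ$, so that $w(V^\circ)=\omega_m(t)$. Put $a=(1-e^{-t})/t$ and $\delta_i=a\epsilon_i$. Then $\hat V_c\le V_c^\circ$ for $|c|\ge2$. By convexity of the exponential, $\hat V_{\{i\}}\le(1-\delta_i)V^\circ_{\{i\}}$.

Apply the inequality $\prod_i(1-\delta_i)\le1-\sum_i\delta_i+\sum_{i<j}\delta_i\delta_j$ to the fixed points of $\sigma$ in (14). By Lemma 1 and (16), the permutations fixing $i$ contribute
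$$\tfrac2me^{-b_i^\circ}\omega_{m-1}(t-b_i^\circ)\ge2e^{-t}$$
to $w(V^\circ)$. Those fixing both $i$ and $j$ contribute at most $4/m$. Since $\sum_i\delta_i=a\epsilon\le m(1-e^{-t})$,
$$\omega_m(t)-w(\hat V)\ge2e^{-t}a\epsilon-\frac2m(a\epsilon)^2\ge2a(2e^{-t}-1)\epsilon .$$
For $t\le0.26$ we have $2a(2e^{-t}-1)>0.95$ and $3(e^t-1)<0.90$. Together with (23), this proves (8).

### D. Longer horizons

By (8), (17) and Lemma 2,
$$q\le\frac{G^\star-p}m\le\pi_m(t)-\pi_{m+1}(t)+\frac{\Gamma_{m+2}(t)}m\le q^\star+\frac{pt^2}{m(m+1)(m+2)}\le q^\star\Big(1+\frac{t^2}{m^3}\Big).$$
Now (19) gives (9). ∎

## Appendix D. Proof of Theorem 3

Let $\nu$ be the law of the score under $f_0$, assumed to have a density. Let $Y=(Y_1,\dots,Y_m)$, and let $Y_1',\dots,Y_m'$ be i.i.d. with law $\nu$ and independent of $Y$. Put $\ell_0=1$ and
$$\ell_k(z_1,\dots,z_k)=\mathbb P\Big(\sum_{i\le j}(z_i-Y_i')>0\text{ for }j=1,\dots,k\Big).$$
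Let $\bar\ell_k(Y)$ be the average of $\ell_k(Y_{\sigma(1)},\dots,Y_{\sigma(k)})$ over all permutations $\sigma$ of $\{1,\dots,m\}$. Define $R=\frac1m\sum_{k=1}^m\bar\ell_k$.

### A. Reduction to a second moment

Decompose $G$ according to which of the $m+1$ windows has the largest sum. If it is window $k$, the comparisons with earlier windows involve its last $k$ scores. The comparisons with later windows involve its first $m-k$ scores. All the outside scores involved are distinct. So, with $Y\sim\nu^m$ and $\chi=\mathbf 1\{\sum_i Y_i\ge h\}$,
$$G=\sum_{k=0}^m\mathbb E[\chi\,\ell_k(Y_1,\dots,Y_k)\,\ell_{m-k}(Y_{k+1},\dots,Y_m)].$$

A uniform permutation of fixed numbers is negatively associated [15]: nondecreasing functions of disjoint sets of its entries have nonpositive covariance. Conditioning on the unordered sample therefore bounds the $k$th term by $\mathbb E[\chi\bar\ell_k\bar\ell_{m-k}]$.

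The sequence $\bar\ell_k$ is nonincreasing in $k$. Chebyshev's sum inequality and the Cauchy–Schwarz inequality give
$$\sum_{k=0}^m\bar\ell_k\bar\ell_{m-k}\le\frac{(1+mR)^2}{m+1}\le1+mR^2 .$$
Hence
$$G\le p(1+ms^2),\qquad s^2=\mathbb E[R^2\mid\chi=1]. \tag{24}$$

### B. An entropy inequality

Write $\mathrm{KL}$ for relative entropy. We use the Donsker–Varadhan inequality [16]: $\mathbb E_Q\phi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\phi$ for bounded $\phi$.

**Lemma 3.** Let $Q$ be an exchangeable law on $\mathbb R^m$ with $K=\mathrm{KL}(Q\|\nu^m)<\infty$, and let $r=\mathbb E_QR$. Then $r<1$, and for all $u\in(0,1)$,
$$u\,m\,I(1-r)\le K-\ln(1-u).$$

*Proof:* Draw $Y$ from $Q$ and run Lindley's queueing recursion
$$W_0=0,\qquad W_k=(W_{k-1}-Y_k+Y_k')_+ .$$
By exchangeability, $\mathbb P(W_k=0)=\mathbb E_Q\bar\ell_k$ for $k\ge1$.

Let $J$ be independent and uniform on $\{1,\dots,m\}$. Put $W=W_{J-1}$, $Z=Y_J$ and $W^*=W-Z+Y_J'$. Write $\varrho=1-r$. For $x\ge0$,
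$$\mathbb P(W^*>x)=\frac1m\sum_{k=1}^m\mathbb P(W_k>x)\le\min\Big(\varrho,\ \mathbb P(W>x)+\frac1m\Big).$$

Let $\eta(z)=\inf\{x:\mathbb P(W>x)\le z\}$. Using independent randomization at atoms, write $W=\eta(\xi)$ with $\xi$ uniform on $(0,1)$. Then
$$g(z):=\mathbb P(W^*>\eta(z))\le\min(z,\varrho)+\tfrac1m\mathbf 1\{z\le\varrho\}. \tag{25}$$
The variable $W_{k-1}$ depends only on earlier $Y$'s and $Y'$'s. By the chain rule and data processing, the law of $(\xi,Z)$ has relative entropy at most $K/m$ with respect to $dz\otimes\nu$.

Take a positive function $\varphi$ on $(0,1)$ with bounded logarithm, and let $\Phi=\int_0^1\varphi$. Define
$$\Psi(x)=\int_0^1\varphi(z)\,\mathbb P(\eta(z)-Y_1'\le x)\,dz .$$
This is the continuous distribution function of $\eta(z)-y$ under the measure $\varphi(z)\,dz\,\nu(dy)$. The probability integral transform gives
$$\iint\varphi(z)e^{-\Psi(\eta(z)-y)}\,dz\,\nu(dy)=1-e^{-\Phi}.$$
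Since $Y_J'$ is independent of $(W,Z)$, we also have $\mathbb E\Psi(W-Z)=\int_0^1\varphi g$. Applying the Donsker–Varadhan inequality to $\ln\varphi(z)-\Psi(\eta(z)-y)$ yields
$$\int_0^1(\ln\varphi-\varphi g)\le\frac Km+\ln(1-e^{-\Phi}). \tag{26}$$

If $\varrho=0$, then $g=0$ and a large constant $\varphi$ contradicts (26). So $\varrho>0$. Choose
$$\varphi(z)=\frac1{\min(z,\varrho)+\delta},\qquad\delta=\frac{\varrho(1-u)}u,$$
and put $\gamma=-\ln(1-u)$. Direct integration and (25) give
$$\Phi=\gamma+\frac{ur}\varrho,\qquad\int_0^1\ln\varphi=\varrho-\delta\gamma-\ln\frac\varrho u,\qquad\int_0^1\varphi g\le1-\delta\Phi+\frac\gamma m .$$
The left side of (26) is therefore at least $-ur-\ln(\varrho/u)-\gamma/m$.

For $x\ge0$ we have $1-(1-u)e^{-ux}\le u(1+x)^{1-u}$. Indeed, the two sides agree at $0$, and their derivatives compare because $e^{-x}\le(1+x)^{-1}$. Taking $x=r/\varrho$ gives
$$\ln(1-e^{-\Phi})\le\ln u-(1-u)\ln\varrho .$$
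Substituting into (26) gives $u(-r-\ln\varrho)\le(K+\gamma)/m$, which is the claim. ∎

### C. Proof of (10)

We may assume $s>0$. Let $Q$ have density proportional to $\chi R$ with respect to $\nu^m$. Then
$$r=\frac{s^2}{\mathbb E[R\mid\chi=1]}\ge s .$$
Put $\tau=(r/s)^2\ge1$. Jensen's inequality gives $K\le L+\ln\tau$. The function $I(1-x)/x^2=\sum_{j\ge0}x^j/(j+2)$ is increasing, so $I(1-r)\ge\tau I(1-s)$.

Apply Lemma 3 with $u=1-1/\lambda$. Since $L+\ln\lambda=\lambda-1\ge1$,
$$u\tau m\,I(1-s)\le\lambda-1+\ln\tau\le\tau(\lambda-1).$$
Thus $I(1-s)\le\lambda/m$, that is, $s^2\le\theta$. Now (24) and (2) give (10).

### D. Proof of (11)

For $0<a\le1$, put $E_a=mI(a)$. We use the bound $m!\le e\,m^{m+1/2}e^{-m}$, the substitution $z=mI(x)$, the inequality $I(x)\ge(1-x)^2/2$, and Jensen's inequality. They give
$$\Gamma_m(ma)\ge\frac{\sqrt m}e\int_0^ae^{-mI(x)}\frac{dx}x\ge\frac1e\int_{E_a}^\infty\frac{e^{-z}}{\sqrt{2z}}\,dz\ge\frac{e^{-E_a-1}}{\sqrt{2E_a+2}} .$$
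At $a=1$ the right side exceeds $1/4$, so $t<m$. Take $a=t/m$. Chernoff's bound gives $E_a\le L$, and hence
$$E_a\ge L-1-\tfrac12\ln(2L+2)>0 .$$

Since $I(a)\le\lambda/m=I(\rho)$, we have $1-a\le1-\rho$. The monotonicity of $I(1-x)/x^2$ then gives
$$\theta\le\frac\lambda{E_a}(1-a)^2\le\frac\lambda{E_a}\theta_0 .$$
By (10) and Lemma 2, $G\le(\lambda/E_a)G^\star$ and $q\le p\theta\le(\lambda/E_a)q^\star$. Also $G\le p(1+2\lambda)<1$. The comparison (19) completes the proof. ∎

## References

[1] D. Egea-Roca, G. Seco-Granados, J. A. López-Salcedo and H. V. Poor, "Performance bounds for finite moving average change detection applied to GNSS," arXiv:1706.05552, 2017. See also *IEEE Trans. Signal Process.*, vol. 66, 2018.

[2] B. K. Guépié, L. Fillatre and I. Nikiforov, "Sequential detection of transient changes," *Sequential Anal.*, vol. 31, 2012.

[3] F. E. Mana, B. K. Guépié and I. Nikiforov, "Sequential detection of an arbitrary transient change profile by the FMA test," *Sequential Anal.*, vol. 42, 2023.

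[4] G. Sokolov, V. S. Spivak and A. G. Tartakovsky, "Detecting an intermittent change of unknown duration," arXiv:2210.17342.

[5] A. Tajer and J. Heydari, "Probability-maximizing change detection: Finite-window optimality," arXiv:2609.02570, 2026.

[6] S. Janson, "Bounds on the distributions of extremal values of a scanning process," *Stochastic Process. Appl.*, vol. 18, 1984.

[7] J. Glaz and J. I. Naus, "Tight bounds and approximations for scan statistic probabilities for discrete data," *Ann. Appl. Probab.*, vol. 1, 1991.

[8] J. I. Naus, "Approximations for distributions of scan statistics," *J. Amer. Statist. Assoc.*, vol. 77, 1982.

[9] V. V. Karwe and J. I. Naus, "New recursive methods for scan statistic probabilities," *Comput. Statist. Data Anal.*, vol. 23, 1997.

[10] J. Noonan and A. Zhigljavsky, "Power of the MOSUM test for online detection of a transient change in mean," *Sequential Anal.*, vol. 39, 2020.

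[11] X. Fang and D. Siegmund, "Poisson approximation for two scan statistics with rates of convergence," arXiv:1403.4692.

[12] F. Spitzer, "A combinatorial lemma and its application to probability theory," *Trans. Amer. Math. Soc.*, vol. 82, 1956.

[13] J. D. Esary, F. Proschan and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.

[14] J. Pitman, "Forest volume decompositions and Abel–Cayley–Hurwitz multinomial expansions," *J. Combin. Theory Ser. A*, vol. 98, 2002.

[15] K. Joag-Dev and F. Proschan, "Negative association of random variables, with applications," *Ann. Statist.*, vol. 11, 1983.

[16] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013, ch. 4.
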